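\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\title{Hierarchical Wasserstein Alignment in Polynomial Time\\ with Dimension-Free Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical optimal transport aligns two clustered datasets by searching for an orthogonal map and a matching of their clusters. The search is non-convex, and the methods used for it are local. We prove that a nearly perfect alignment of Gaussian clusters can be found in polynomial time whenever one exists, provided the matching is known or the number of clusters is fixed. If the best alignment has relative cost $\varepsilon$, we find one of cost $O(\varepsilon^{1/75})$. The implied constant is absolute, and nothing is assumed about dimension, rank, conditioning or subspace geometry. The proof gives the same guarantee for simultaneous orthogonal conjugation of arbitrary matrix tuples. It rounds a semidefinite relaxation by a random walk of M\"obius maps on noncommutative power series. For clusters of bounded rank we improve the cost to $O(\sqrt\varepsilon)$, which is optimal under the Unique Games Conjecture. Finally, any guarantee that vanishes with $\varepsilon$ is NP-hard to achieve if each of many clusters has two possible partners, or if Gaussians are replaced by four-point clusters.
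\end{abstract}

\section{Introduction}

Datasets recorded at different times, or embedded by different procedures, often agree only after an unknown change of coordinates. Lee, Dabagia, Dyer and Rozell \cite{hiwa} proposed to find this change by using the clusters in the data. Given clusters $\mu_1,\dots,\mu_S$ and $\nu_1,\dots,\nu_S$ in $\R^D$, their \emph{hierarchical Wasserstein alignment} problem is
\begin{equation}\label{eq:hiwa}
\min_{\Pi,\;R\in O(D)}\ \sum_{i,j}\Pi_{ij}\,\W_2^2(R\mu_i,\nu_j),
\end{equation}
where $\Pi$ ranges over doubly stochastic matrices. The premise is that cluster structure makes alignment easier. They supported it with experiments on low-rank Gaussian mixtures and with theorems about the global minimizer. Whether an efficient algorithm can reach a good solution was left open.

The difficulty survives even when the matching is known. A centered Gaussian is invariant under sign changes of its principal axes, and under many more maps if it has repeated eigenvalues. A matched pair of clusters therefore determines $R$ only up to a local symmetry, and the local choices must be made consistent. In the presence of noise this task contains Max-Cut.

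We show that the premise nevertheless holds in the worst case. If matched Gaussian clusters can be aligned at relative cost $\varepsilon$, then an alignment of cost $O(\varepsilon^{1/75})$ can be found in polynomial time, uniformly in $D$ and $S$. Trying all matchings gives the same guarantee for \eqref{eq:hiwa} when $S$ is fixed. For low-rank clusters, the setting of \cite{hiwa}, we obtain the optimal exponent $1/2$. Hardness results show that neither the Gaussian shape nor the information about the matching can simply be dropped.

The main step is a theorem about matrices. Suppose two tuples of matrices are nearly conjugate by an orthogonal matrix, in relative Frobenius norm. We find a near-conjugator in polynomial time, with an error that does not depend on the size or the number of the matrices.

\section{Background and related work}

\textbf{Alignment by optimal transport.}
Wasserstein alignment over orthogonal maps is usually attacked by local methods \cite{alvarez,grave}, as is its version for Gaussian mixtures \cite{salmona}. Theorem 4.1 of \cite{hiwa} gives a criterion for identifying the matching. Theorem 4.2 there bounds the optimal value, given point correspondences and a condition on the conditioning of the data. Neither concerns the output of an algorithm. Polynomial-time recovery is known in planted models with independent Gaussian points \cite{niu}. Our guarantees hold for every input.

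\textbf{Robust orbit problems.}
Exact simultaneous unitary equivalence is decidable in polynomial time. Allen-Zhu, Garg, Li, Oliveira and Wigderson \cite[Theorem M3]{aglow} gave an approximate version. It distinguishes distance $\varepsilon$ from distance $\varepsilon^{1/\mathrm{poly}}$ times an exponentially large factor, where the polynomial depends on the size and number of the matrices. B\"urgisser et al.\ \cite{torus} study robust orbit problems for tori and single out other groups as a challenge. For tensors, \cite{chizewer} gives an algorithm under an eigenvalue gap assumption. We know of no earlier polynomial-time guarantee for simultaneous conjugation that is dimension-free and vanishes with $\varepsilon$.

\textbf{Semidefinite rounding.}
Goemans and Williamson \cite{gw} turn error $\varepsilon$ into $O(\sqrt\varepsilon)$ for sign constraints. Cheeger-type bounds are known for synchronization with orthogonal measurements \cite{bss}. Our relaxation is the one used for the noncommutative Grothendieck inequality \cite{nrv} (see also \cite{bks}). The roundings in those papers keep a constant fraction of a correlation, which does not make the error small. Feasible points of the relaxation are unital quantum channels, and these need not be mixtures of unitary conjugations \cite{ls}. Conjugacy by completely positive maps is studied qualitatively, in ultraproducts, in \cite{ake}.

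\textbf{Tools.}
We borrow the idea of rounding by a random walk from \cite{sticky}, matrix M\"obius maps from Potapov \cite{potapov}, and noncommutative inner functions from Popescu \cite{popescu}. Our drift term is that of Lohe's synchronization model \cite{lohe}. The low-rank algorithm combines random spectral thresholds, as in \cite{connes}, with a matrix analogue of the random augmenting paths of \cite{gkk}.

\section{Alignment by M\"obius rounding}\label{sec:method}

\textbf{Preliminaries and notation.}
Let $\mu_i=\N(m_i,\Sigma_i)$ and $\nu_i=\N(m_i',\Sigma_i')$, with possibly singular covariances. Let $M>0$ be the sum of the second moments $\E\norm{x}^2$ of all $2S$ clusters. When $\mu_i$ is matched to $\nu_i$, put
\[
\cost(R)=\frac1M\sum_{i=1}^S\W_2^2(R\mu_i,\nu_i),\qquad \varepsilon=\min_{R\in O(D)}\cost(R).
\]
When the matching is unknown, $\varepsilon$ is also minimized over permutations. By linearity in $\Pi$, this is the value of \eqref{eq:hiwa} divided by $M$. For matrices, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ the Frobenius norm. Running times count real arithmetic operations and eigendecompositions.

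For finite tuples $X=(X_i)$ and $Y=(Y_i)$ of real $D\times D$ matrices, write
\[
\partial U=(UX_i-Y_iU)_i,\qquad \norm{\partial U}_2^2=\sum_i\norm{UX_i-Y_iU}_F^2,\qquad M=\sum_i\big(\norm{X_i}_F^2+\norm{Y_i}_F^2\big).
\]
The two uses of $M$ will agree. We call $(X,Y)$ \emph{closed} if transposing all the matrices permutes the pairs $(X_i,Y_i)$. Any pair of tuples becomes closed when the transposes are appended. This doubles $M$, and it doubles $\norm{\partial R}_2^2$ for every orthogonal $R$.

\textbf{Overview.}
Aligning Gaussian clusters reduces to minimizing $\norm{\partial R}_2^2$ over $O(D)$. Call a finite family $(R_j)$ \emph{doubly stochastic} if $\sum_jR_j^\top R_j=\sum_jR_jR_j^\top=I$. We relax the problem to
\begin{equation}\label{eq:sdp}
\min\ \sum_j\norm{\partial R_j}_2^2\quad\text{s.t.}\quad (R_j)\text{ is doubly stochastic}.
\end{equation}
This is a semidefinite program in $\sum_j\vect(R_j)\vect(R_j)^\top$, with strictly feasible point $I/D$.

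The usual rounding takes the polar factor of a random combination $\sum_jg_jR_j$. Here that combination can be far from invertible. For example, the maps $R_j=(e_j\wedge\cdot)/\sqrt{k+1}$ from $\Lambda^k\R^{2k+1}$ to $\Lambda^{k+1}\R^{2k+1}$ are doubly stochastic, but every combination annihilates almost half of the space \cite{hi}. We therefore use long products of the $R_j$, chosen adaptively, and keep track of them in a power series.

\textbf{Inner series.}
Consider series $f=\sum_wf_wx^w$. Here $w$ runs over words in noncommuting variables $x_j$, the coefficients $f_w\in\R^{D\times D}$ commute with the variables, and $\norm{f}_2^2=\sum_w\norm{f_w}_F^2$. Call $f$ \emph{inner} if
\[
\norm{fg}_2=\norm{gf}_2=\norm{g}_2\quad\text{whenever }\norm{g}_2<\infty .
\]
If $(R_j)$ is doubly stochastic, then $\sum_jR_jx_j$ is inner. For a matrix $A$ with $\norm A<1$, put $P_A=I-A^\top A$ and $Q_A=I-AA^\top$, and define the M\"obius map
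\begin{equation}\label{eq:mobius}
\phi_A(f)=A+Q_A^{1/2}f\,(I+A^\top f)^{-1}P_A^{1/2}.
\end{equation}
This map preserves inner series (Lemma \ref{lem:inner}). Algorithm \ref{alg} applies small random M\"obius maps until nearly all of the series sits in its constant term. That term is then nearly orthogonal.

\begin{algorithm}[ht]
\caption{M\"obius rounding}\label{alg}
\begin{algorithmic}[1]
\Require a doubly stochastic family $(R_j)$ and $\delta\in(0,1]$
\State $h\gets c_0/D^4$, \quad $f\gets\sum_jR_jx_j$ \Comment{$c_0$ is a small absolute constant}
\For{$\lceil\frac{2}{75}h^{-2}\ln(1/\delta)\rceil$ steps}
\State $T\gets$ constant term of $f$
\State factor $\sum_{w\ne\emptyset}\vect(f_w)\vect(f_w)^\top=\sum_{k=1}^{D^2}\vect(G_k)\vect(G_k)^\top$
\State $G\gets\pm D\,G_k$, with the sign and the index $k$ uniformly random
\State $f\gets\phi_A(f)$, where $A=hG+2h^2T$
\EndFor
\State \Return $UV^\top$, where $U\Lambda V^\top$ is an SVD of the constant term of $f$
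\end{algorithmic}
\end{algorithm}

\textit{Noise and drift.}
The drift $2h^2T$ pushes nonzero singular values of $T$ toward $1$. The noise $hG$ fills the kernel of $T$. It is drawn from the current series, whose nonconstant coefficients account for exactly the part of the identity that $T$ misses.

\textit{Implementation.}
The series is never expanded. It is stored as one $2D\times2D$ matrix, and line 4 needs only a linear system and an eigendecomposition (Supp.~Material, Section \ref{sec:details}).

\section{Theoretical guarantees for polynomial-time alignment}

Our first result controls the rounding. Algorithm \ref{alg} never sees $X$ or $Y$, so one random matrix serves for all the tuples that the family nearly intertwines.

\begin{theorem}[Dimension-free rounding]\label{thm:round}
Algorithm \ref{alg} runs in time polynomial in the size of its input family and in $\log(1/\delta)$. Its output $O\in O(D)$ satisfies, for every closed pair of tuples,
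\[
\sum_j\norm{\partial R_j}_2^2\le\delta M\quad\Longrightarrow\quad \E\norm{\partial O}_2^2\le7\,\delta^{1/75}M .
\]
\end{theorem}
\begin{proofsketch}
Let each step take time $h^2$. At time $t$, the expected defects $I-T^\top T$ and $I-TT^\top$ are at most $e^{-t/2}I$. The expected error $\norm{\partial f}_2^2$ has grown by a factor of at most $e^{37t}$. We stop when the two bounds meet. (Supp.~Material, Section \ref{sec:round})
\end{proofsketch}

\begin{corollary}[Simultaneous conjugation]\label{cor:orbit}
Let $X,Y$ be arbitrary tuples.
\begin{enumerate}
\item[(a)] Let $\varepsilon M=\min_{R\in O(D)}\norm{\partial R}_2^2$ and $\eta\in(0,1)$. In time polynomial in the input size and $\log(1/\eta)$, one can compute a random $O\in O(D)$ with $\E\norm{\partial O}_2^2\le7(\varepsilon+\eta)^{1/75}M$.
\item[(b)] Let $k\ge1$ and $\delta\in(0,1]$. If some $W\in O(kD)$ has $\sum_i\norm{W(I_k\otimes X_i)-(I_k\otimes Y_i)W}_F^2\le\delta kM$, then some $O\in O(D)$ has $\norm{\partial O}_2^2\le7\delta^{1/75}M$.
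\end{enumerate}
\end{corollary}

Part (b) says that near-equivalence of $k$ copies implies near-equivalence of one copy, uniformly in $k$ and $D$. We now return to clustered data.

\begin{theorem}[Alignment of Gaussian clusters]\label{thm:align}
Given matched Gaussian clusters and $\eta\in(0,1)$, one can compute in time $\mathrm{poly}(D,S,\log(1/\eta))$ a random $\widehat R\in O(D)$ with
\[
\E\cost(\widehat R)\le8\,(\varepsilon+\eta)^{1/75}.
\]
If the matching is unknown, the same bound holds for problem \eqref{eq:hiwa}, with the running time multiplied by $S!$.
\end{theorem}
\begin{proofsketch}
Take the square roots of the covariances, and the normalized products $m_im_j^\top$, as the tuple $X$. Define $Y$ likewise. The conjugation error is then within a factor $2$ of the Wasserstein cost, up to a global sign. (Supp.~Material, Section \ref{sec:align})
\end{proofsketch}

The theorem covers the equally spaced subspaces that \cite{hiwa} identifies as a worst case. Symmetry may prevent the map from being unique, but it does not prevent us from finding a good one.

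The theorem also applies to nearly Gaussian clusters, such as large samples from Gaussians. Replace each cluster by the Gaussian with the same mean and covariance, and let $\kappa M$ be the sum of the squared $\W_2$ distances moved. The replacement does not increase $\varepsilon$, by Gelbrich's inequality \cite{gelbrich}. The triangle inequality then bounds the expected cost on the original clusters by $24(\varepsilon+\eta)^{1/75}+3\kappa$.

For low-rank clusters a different rounding gives a better exponent.

\begin{theorem}[Low-rank clusters]\label{thm:lowrank}
Suppose the clusters are matched Gaussians whose covariances have rank at most $d$, where $d\ge1$. In expected time $\mathrm{poly}(D,S,\log(1/\eta))$ one can compute a random $\widehat R\in O(D)$ with
\[
\E\cost(\widehat R)\le C_d\sqrt{\varepsilon+\eta},\qquad C_d=2\,(1537\,d^{5/2})^{2d}.
\]
\end{theorem}
\begin{proofsketch}
We pass to Gram matrices, so that the unknown is one small orthogonal block per cluster. We build the blocks by randomly thresholding sums of alternating products. Each constraint involves two blocks, so it is affected in at most $2d$ rounds. Each such round multiplies its expected \emph{unsquared} error by a bounded factor. The square root is therefore lost only once. (Supp.~Material, Section \ref{sec:lowrank})
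\end{proofsketch}

Our last result marks the limits of the previous two.

\begin{theorem}[Hardness]\label{thm:hard}\leavevmode
\begin{enumerate}
\item[(a)] Assume the Unique Games Conjecture. There is $c>0$ such that, for all small $\zeta>0$, it is NP-hard to distinguish $\varepsilon\le\zeta$ from $\varepsilon\ge c\sqrt\zeta$ for matched centered Gaussians of rank one.
\item[(b)] For all small $\zeta>0$, it is NP-hard to distinguish $\varepsilon\le\zeta$ from $\varepsilon\ge1/25$ in each of two settings:
\begin{enumerate}
\item[(i)] rank-one Gaussians, where each cluster must be matched within a given list of at most two partners;
\item[(ii)] matched clusters, each uniform on at most four points.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proofsketch}
Rank-one clusters encode signs, which gives a reduction from Max-Cut. A binary choice of partner, or a tetrahedron, encodes a parity constraint on three signs. (Supp.~Material, Section \ref{sec:hard})
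\end{proofsketch}

A proof of the Unique Games Conjecture has been announced in \cite{ugc}. Part (b) does not use it.

\section{Conclusion}

For Gaussian clusters with a known matching, or with a fixed number of clusters, a nearly perfect alignment can be found in polynomial time in every dimension and for every geometry. For bounded rank, the optimal dependence on the noise is a square root.

These are complexity results. The constants and the polynomial running times are too large for direct use, and we report no experiments. For unbounded rank we have not determined the best exponent. It is at least $1/75$, and at most $1/2$ under the hypothesis of Theorem \ref{thm:hard}(a).

\begin{thebibliography}{99}\small
\bibitem{hiwa} J. Lee, M. Dabagia, E. L. Dyer, C. J. Rozell. Hierarchical optimal transport for multimodal distribution alignment. NeurIPS, 2019. arXiv:1906.11768.
\bibitem{alvarez} D. Alvarez-Melis, S. Jegelka, T. Jaakkola. Towards optimal transport with global invariances. AISTATS, 2019.
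\bibitem{grave} E. Grave, A. Joulin, Q. Berthet. Unsupervised alignment of embeddings with Wasserstein Procrustes. AISTATS, 2019.
\bibitem{salmona} A. Salmona, J. Delon, A. Desolneux. Gromov--Wasserstein-like distances in the Gaussian mixture models space. TMLR, 2024.
\bibitem{niu} X. Niu, T. Schramm, J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.
\bibitem{aglow} Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, A. Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. STOC, 2018. arXiv:1804.01076.
\bibitem{torus} P. B\"urgisser, M. L. Do\u{g}an, V. Makam, M. Walter, A. Wigderson. Complexity of robust orbit problems for torus actions and the $abc$-conjecture. arXiv:2405.15368, 2024.
\bibitem{chizewer} J. Chizewer, S. Everett, D. Mithal, Y. Qiao. Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128, 2026.
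\bibitem{gw} M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.
\bibitem{bss} A. Bandeira, A. Singer, D. Spielman. A Cheeger inequality for the graph connection Laplacian. SIAM J. Matrix Anal. Appl., 2013.
\bibitem{nrv} A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. Theory of Computing, 2014.
\bibitem{bks} A. Bandeira, C. Kennedy, A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. Math. Program., 2016.
\bibitem{ls} L. Landau, R. Streater. On Birkhoff's theorem for doubly stochastic completely positive maps of matrix algebras. Linear Algebra Appl., 1993.
\bibitem{ake} S. Atkinson, S. Kunnawalkam Elayavalli. On ultraproduct embeddings and amenability for tracial von Neumann algebras. arXiv:1907.03359, 2019.
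\bibitem{sticky} S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. arXiv:1812.07769, 2018.
\bibitem{potapov} V. P. Potapov. The multiplicative structure of $J$-contractive matrix functions. Trudy Moskov. Mat. Obshch., 1955.
\bibitem{popescu} G. Popescu. Multi-analytic operators on Fock spaces. Math. Ann., 1995.
\bibitem{lohe} M. A. Lohe. Non-Abelian Kuramoto models and synchronization. J. Phys. A, 2009.
\bibitem{connes} A. Connes. Classification of injective factors. Ann. of Math., 1976.
\bibitem{gkk} A. Goel, M. Kapralov, S. Khanna. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. SIAM J. Comput., 2013.
\bibitem{hi} U. Haagerup, T. Itoh. Grothendieck type norms for bilinear forms on $C^*$-algebras. J. Operator Theory, 1995.
\bibitem{gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. Math. Nachr., 1990.
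\bibitem{ugc} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
\bibitem{ay} H. Araki, S. Yamagami. An inequality for Hilbert--Schmidt norm. Comm. Math. Phys., 1981.
\bibitem{bjl} R. Bhatia, T. Jain, Y. Lim. On the Bures--Wasserstein distance between positive definite matrices. Expo. Math., 2019.
\bibitem{kkmo} S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput., 2007.
\bibitem{moo} E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. of Math., 2010.
\bibitem{hastad} J. H\aa stad. Some optimal inapproximability results. J. ACM, 2001.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Materials}

\section{Algorithmic details}\label{sec:details}

\subsection{M\"obius maps preserve inner series}

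Let $\mathcal H$ be the Hilbert space of series with $\norm{g}_2<\infty$. The series that act boundedly on $\mathcal H$ by both left and right multiplication form a Banach algebra, normed by the larger of the two operator norms. Inner series have norm $1$, and a constant $A$ has norm $\norm A$. So the inverse in \eqref{eq:mobius} exists as a Neumann series.

\begin{lemma}\label{lem:inner}
Let $f$ be inner with constant term $T$, and let $\norm A<1$. Then $\phi_A(f)$ is inner. Its constant term is $T'=\phi_A(T)$, and
\begin{equation}\label{eq:defect}
I-T'^\top T'=P_A^{1/2}(I+T^\top A)^{-1}(I-T^\top T)(I+A^\top T)^{-1}P_A^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Put
\[
H_A=\begin{bmatrix}Q_A^{-1/2}&Q_A^{-1/2}A\\ P_A^{-1/2}A^\top&P_A^{-1/2}\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
\]
The identity $AP_A=Q_AA$ gives $H_A^\top JH_A=J$. For a contraction $F$, on $\R^D$ or on $\mathcal H$, define
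\[
\begin{bmatrix}U\\W\end{bmatrix}=H_A\begin{bmatrix}F\\I\end{bmatrix}.
\]
Since $F+A=A(I+A^\top F)+Q_AF$, we have $\phi_A(F)=UW^{-1}$. Since $H_A$ preserves $J$, we have $W^*W-U^*U=I-F^*F$. Hence
\[
I-\phi_A(F)^*\phi_A(F)=(W^{-1})^*(I-F^*F)W^{-1}.
\]
Take $F$ to be left multiplication by $f$. It follows that left multiplication by $\phi_A(f)$ is an isometry.

Let $\dagger$ transpose coefficients and reverse words. It is an isometry of $\mathcal H$ that reverses products, so $f^\dagger$ is inner. By \eqref{eq:mobius}, $\phi_A(f)^\dagger=\phi_{A^\top}(f^\dagger)$. So right multiplication by $\phi_A(f)$ is also an isometry.

Finally, taking the constant term is a contractive homomorphism, so $T'=\phi_A(T)$. The choice $F=T$ gives \eqref{eq:defect}.
\end{proof}

Testing the two isometries on constants gives $\sum_wf_w^\top f_w=\sum_wf_wf_w^\top=I$. The matrix $G$ in line 5 has the same second moments as the family $(f_w)_{w\ne\emptyset}$. Therefore
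\begin{equation}\label{eq:moments}
\E G=0,\qquad \E G^\top G=P:=I-T^\top T,\qquad \E GG^\top=Q:=I-TT^\top,\qquad\norm G\le D .
\end{equation}

\subsection{Computational complexity}

Let $f_0=\sum_jR_jx_j$. Let $g$ be the product of the matrices $H_A$ used so far, with the latest on the left, and write its blocks as $g_{ab}$. Then
\[
f=(g_{11}f_0+g_{12})(g_{21}f_0+g_{22})^{-1}.
\]
From $gJg^\top=J$ we get $g_{22}g_{22}^\top-g_{21}g_{21}^\top=I$. So $g_{22}$ is invertible, and $N=g_{22}^{-1}g_{21}$ has $\norm N<1$. With $B=g_{11}-g_{12}N$,
\[
T=g_{12}g_{22}^{-1},\qquad f-T=Bf_0(I+Nf_0)^{-1}g_{22}^{-1}.
\]
Let $\Phi(Z)=\sum_jR_jZR_j^\top$. Expanding the inverse shows that, for every matrix $C$,
\[
\sum_{w\ne\emptyset}f_wCf_w^\top=B\,\Phi(Z)B^\top,\quad\text{where}\quad Z=g_{22}^{-1}Cg_{22}^{-\top}+N\Phi(Z)N^\top .
\]
This linear system for $Z$ has a unique solution, because $Z\mapsto N\Phi(Z)N^\top$ is a strict contraction in operator norm. Letting $C$ run over the matrix units gives every entry of the matrix in line 4. Each step thus takes polynomial time, and there are $O(1+D^8\log(1/\delta))$ steps.

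\section{Proof of Theorem \ref{thm:round}}\label{sec:round}

We analyze one step, from $f$ to $f'=\phi_A(f)$, where $A=hG+2h^2T$. In Parts 1 and 2, expectations are conditional on $f$. All $O(\cdot)$ constants are absolute, and $c_0$ is chosen small in terms of them. Note that $\norm A\le2Dh\le2c_0$.

\subsection{Part 1: The defects contract}

\begin{lemma}\label{lem:defect}
The new defect $P'=I-T'^\top T'$ satisfies
\[
\E P'\preceq\big(1-\tfrac59h^2\big)P+O\big((Dh)^3\big)\norm P\,I .
\]
The same holds with $Q$ in place of $P$.
\end{lemma}
\begin{proof}
Expanding \eqref{eq:defect} in $A$ gives
\begin{align*}
P'={}&P-T^\top AP-PA^\top T+T^\top APA^\top T+(T^\top A)^2P+P(A^\top T)^2\\
&-\tfrac12\big(A^\top AP+PA^\top A\big)+O\big(\norm A^3\norm P\big).
\end{align*}
By \eqref{eq:moments}, $\E P'=P+h^2\Delta+O((Dh)^3\norm P)$, where
\[
\Delta=-4(P-P^2)-P^2+T^\top\E[GPG^\top]T+\E\big[(T^\top G)^2P+P(G^\top T)^2\big].
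\]
We have $T^\top QT=P-P^2$. Since $P\preceq I$, the third term is at most $P-P^2$. For a vector $v$, the quadratic form of the last term is
\[
2\,\E\ip{G^\top Tv}{T^\top GPv}\le\tfrac94\E\norm{G^\top Tv}^2+\tfrac49\E\norm{GPv}^2=v^\top\big[\tfrac94(P-P^2)+\tfrac49P^3\big]v .
\]
Using $P^3\preceq P^2$, we conclude that
\[
\Delta\preceq-\tfrac34(P-P^2)-\tfrac59P^2\preceq-\tfrac59P .
\]
The claim for $Q$ follows by transposition, since $\phi_A(T)^\top=\phi_{A^\top}(T^\top)$.
\end{proof}

\subsection{Part 2: The error grows at a bounded rate}

Regard $X_i$ as acting on a source copy of $\R^D$ and $Y_i$ as acting on a target copy. For a map $U$ between any two of these copies, let $\partial U=(UZ_i-Z_i'U)_i$. Here $Z_i$ and $Z_i'$ are the matrices acting on the domain and the codomain of $U$. This extends our earlier definition. The Leibniz rule
\[
\partial(UV)=(\partial U)V+U\,\partial V
\]
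holds for composable maps. Because $(X,Y)$ is closed, $\norm{\partial U^\top}_2=\norm{\partial U}_2$. We apply $\partial$ to series coefficientwise, and we sum squared norms over both $i$ and $w$. The coefficients of $f$, and the matrices $T$, $G$, $A$, all map source to target.

\begin{lemma}\label{lem:energy}
$\E\norm{\partial f'}_2^2\le(1+37h^2)\norm{\partial f}_2^2$.
\end{lemma}
\begin{proof}
Put $e=\norm{\partial f}_2$, $\tau=\norm{\partial T}_2$ and $\gamma^2=\E\norm{\partial G}_2^2$. Line 4 of the algorithm gives $e^2=\tau^2+\gamma^2$. It also gives $\norm{\partial G}_2\le De$, and hence $\norm{\partial A}_2\le2Dhe$.

Expand \eqref{eq:mobius} in powers of $A$. The terms of degree $0$, $1$ and $2$ are $f$,
\[
\Lambda(A)=A-fA^\top f,\qquad\text{and}\qquad\Theta(A)=fA^\top fA^\top f-\tfrac12\big(AA^\top f+fA^\top A\big).
\]
The part of degree $n$ is a combination of products with $n$ factors $A$ or $A^\top$ and at most $n+1$ factors $f$. Its coefficients have absolute sum at most $5$, because the Taylor coefficients of $\sqrt{1-z}$ have absolute sum $2$. By the Leibniz rule, applying $\partial$ to this part gives norm at most $5(2n+1)(2Dh)^ne$. Consequently
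\[
\partial f'=\partial f+h\,\partial\Lambda(G)+h^2\big(2\,\partial\Lambda(T)+\partial\Theta(G)\big)+O\big((Dh)^3e\big).
\]
Since $\E G=0$, it follows that
\begin{equation}\label{eq:second}
\E\norm{\partial f'}_2^2=e^2+h^2\Big(\E\norm{\partial\Lambda(G)}_2^2+4\ip{\partial f}{\partial\Lambda(T)}+2\ip{\partial f}{\E\,\partial\Theta(G)}\Big)+O\big((Dh)^3e^2\big).
\end{equation}

We bound the three terms using two facts. Multiplication by $f$ on either side is an isometry. Also, by \eqref{eq:moments}, each of $Gy$, $G^\top y$, $yG$ and $yG^\top$ has mean square norm at most $\norm y_2^2$, for any fixed tuple of series $y$.

\emph{First term.} We have
\[
\partial\Lambda(G)=\partial G-f(\partial G^\top)f-(\partial f)G^\top f-fG^\top\partial f.
\]
Minkowski's inequality gives $\E\norm{\partial\Lambda(G)}_2^2\le(2\gamma+2e)^2$.

\emph{Second term.} Use the same expansion with $T$ in place of $G$. Since $\ip{\partial f}{\partial T}=\tau^2$ and $\norm T\le1$,
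\[
\ip{\partial f}{\partial\Lambda(T)}\le\tau^2+e\tau+2e^2.
\]

\emph{Third term.} The Leibniz rule splits $\E\,\partial(fG^\top fG^\top f)$ into five summands. In each one, remove the undifferentiated outer factors $f$, which do not affect the norm. Then pair what remains with a unit vector $y$, and move one outer $G^\top$ onto $y$. By Cauchy--Schwarz, the five pairings satisfy
\begin{gather*}
\E\ip{yG}{(\partial f)G^\top f}\le e,\qquad \E\ip{yG}{(\partial G^\top)f}\le\gamma,\qquad\E\ip{yG}{G^\top\partial f}\le e,\\
\E\ip{Gy}{f\,\partial G^\top}\le\gamma,\qquad\E\ip{Gy}{fG^\top\partial f}\le e .
\end{gather*}
Hence $\norm{\E\,\partial(fG^\top fG^\top f)}_2\le3e+2\gamma$.

The rest of $\E\,\Theta(G)$ is $-\frac12(Qf+fP)$. We have $\ip{\partial f}{Q\,\partial f+(\partial f)P}\ge0$, and $\norm{\partial P}_2,\norm{\partial Q}_2\le2\tau$. Therefore
\[
2\ip{\partial f}{\E\,\partial\Theta(G)}\le2e(3e+2\gamma)+4e\tau .
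\]

Adding the three bounds, and using $\tau^2+\gamma^2=e^2$, the coefficient of $h^2$ in \eqref{eq:second} is at most
\[
22e^2+e(12\gamma+8\tau)\le\big(22+\sqrt{208}\big)e^2\le36.5\,e^2 .
\]
For small $c_0$ the remainder in \eqref{eq:second} is at most $h^2e^2/2$.
\end{proof}

\subsection{Putting everything together}

Let $P_n$ be the defect after $n$ steps, and take full expectations. We have $\E\norm{P_n}\le\E\tr P_n\le D\norm{\E P_n}$. Lemma \ref{lem:defect} and the choice $h=c_0/D^4$ give
\[
\norm{\E P_{n+1}}\le\big(1-\tfrac59h^2+O(D^4h^3)\big)\norm{\E P_n}\le\big(1-\tfrac12h^2\big)\norm{\E P_n}.
\]
The same holds for $Q_n$. At termination, therefore, $\E P\preceq\delta^{1/75}I$ and $\E Q\preceq\delta^{1/75}I$.

Initially $\norm{\partial f}_2^2=\sum_j\norm{\partial R_j}_2^2\le\delta M$. By Lemma \ref{lem:energy}, at termination
\[
\E\norm{\partial T}_2^2\le\E\norm{\partial f}_2^2\le e^{37h^2}\delta^{-74/75}\,\delta M\le\tfrac43\delta^{1/75}M .
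\]

Since $(1-s)^2\le1-s^2$ on $[0,1]$, the output $O$ satisfies
\[
(O-T)^\top(O-T)\preceq P,\qquad(O-T)(O-T)^\top\preceq Q.
\]
Write $OX_i-Y_iO=(TX_i-Y_iT)+(O-T)X_i-Y_i(O-T)$. Then
\[
\E\norm{\partial O}_2^2\le3\,\E\Big[\norm{\partial T}_2^2+\sum_i\tr\big(X_i^\top PX_i\big)+\sum_i\tr\big(Y_iQY_i^\top\big)\Big]\le7\delta^{1/75}M .\qquad\square
\]

\section{Proofs of Corollary \ref{cor:orbit} and Theorem \ref{thm:align}}\label{sec:align}

\begin{proof}[Proof of Corollary \ref{cor:orbit}]
Append the transposes, which changes no relative error of an orthogonal matrix.

For (a), a single orthogonal matrix is a doubly stochastic family. So we can compute a feasible point of \eqref{eq:sdp} with value $\delta_0M$, where $\delta_0\le\varepsilon+\eta/2$. Apply Theorem \ref{thm:round} with $\delta=\delta_0+\eta/2$. If $\delta>1$, any $O$ will do, since $\norm{\partial O}_2^2\le2M$.

For (b), let $W_{pq}$ be the $D\times D$ blocks of $W$. The family $(W_{pq}/\sqrt k)$ is doubly stochastic and has value at most $\delta M$ in \eqref{eq:sdp}. Apply Theorem \ref{thm:round}.
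\end{proof}

Write $|F|=(F^\top F)^{1/2}$. For $F,F'\in\R^{p\times q}$,
\begin{equation}\label{eq:ay}
\min_{U\in O(p)}\norm{UF-F'}_F^2\ \le\ \big\lVert|F|-|F'|\big\rVert_F^2\ \le\ 2\min_{U\in O(p)}\norm{UF-F'}_F^2 .
\end{equation}
The left inequality holds because $\max_U\ip{UF}{F'}$ is the nuclear norm of $FF'^\top$. This equals the nuclear norm of $|F||F'|$, which is at least $\tr|F||F'|$. The right inequality is the Araki--Yamagami inequality $\lVert|F|-|F'|\rVert_F\le\sqrt2\norm{F-F'}_F$ \cite{ay}, applied to $UF$ and $F'$.

We also use the standard formula (see \cite{bjl})
\begin{equation}\label{eq:bures}
\W_2^2\big(\N(m,FF^\top),\N(m',F'F'^\top)\big)=\norm{m-m'}^2+\min_{U\in O(q)}\norm{FU-F'}_F^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:align}]
Stack the means into vectors $u,u'\in\R^{SD}$. Take the pairs
\[
\big(\Sigma_i^{1/2},\ \Sigma_i'^{1/2}\big)\quad(i\le S),\qquad\Big(\frac{m_im_j^\top}{\norm u},\ \frac{m_i'm_j'^\top}{\norm{u'}}\Big)\quad(i,j\le S),
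\]
with the convention $0/0=0$. Their total squared norm is $M$.

Fix $R\in O(D)$. By \eqref{eq:ay} and \eqref{eq:bures}, the $i$-th pair of the first kind contributes to $\norm{\partial R}_2^2$ between one and two times the covariance part of $\W_2^2(R\mu_i,\nu_i)$. That part is the same for $R$ and $-R$.

Put $u_R=(I_S\otimes R)u$. The pairs of the second kind contribute $\lVert|u_R^\top|-|u'^\top|\rVert_F^2$ in total. By \eqref{eq:ay} with $p=1$, this is between one and two times $\min_\pm\norm{\pm u_R-u'}^2$. Hence
\[
\min_\pm\cost(\pm R)\le\norm{\partial R}_2^2/M\le2\cost(R).
\]
Apply Corollary \ref{cor:orbit}(a) and return the better of $\pm O$. Its expected cost is at most $7(2\varepsilon+\eta)^{1/75}\le8(\varepsilon+\eta)^{1/75}$. If the matching is unknown, do this for every permutation and keep the best result.
\end{proof}

\section{Proof of Theorem \ref{thm:lowrank}}\label{sec:lowrank}

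\subsection{Part 1: Reduction to small blocks}

Write $\Sigma_i=F_iF_i^\top$ with $F_i\in\R^{D\times d}$, and put $F=[m_1,\dots,m_S,F_1,\dots,F_S]$. Define $F'$ in the same way. Let $K=|F|$ and $L=|F'|$, so that $\norm K_F^2+\norm L_F^2=M$.

Let $\mathcal A$ be the algebra of matrices $sI_S\oplus O_1\oplus\dots\oplus O_S$, with $s\in\R$ and $O_i\in\R^{d\times d}$. We view these as having $S$ equal blocks of size one and $S$ blocks of size $d$. For orthogonal $O\in\mathcal A$, put
\[
\psi(O)=\min_{R\in O(D)}\norm{RFO^\top-F'}_F^2.
\]
By \eqref{eq:bures}, $\min_O\psi(O)=\varepsilon M$. Given $O$, an SVD finds the minimizing $R$, and then $\cost(sR)\le\psi(O)/M$. Since $|FO^\top|=OKO^\top$, inequality \eqref{eq:ay} gives
\begin{equation}\label{eq:gram}
\psi(O)\le\norm{OK-LO}_F^2\le2\psi(O).
\end{equation}
Solve \eqref{eq:sdp} for the single pair $(K,L)$, with the $R_j$ restricted to $\mathcal A$. This gives a doubly stochastic family in $\mathcal A$ with
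\[
\sum_j\norm{R_jK-LR_j}_F^2\le2(\varepsilon+\eta)M.
\]

\subsection{Part 2: Rounding by augmenting products}

We maintain a partial isometry $V\in\mathcal A$, initially $0$. Put $P=I-V^\top V$ and $Q=I-VV^\top$. Until $V$ is orthogonal, repeat the following round.
\begin{enumerate}
\item Form the family of all products $QR_{j_n}V^\top R_{j_{n-1}}\cdots V^\top R_{j_0}P$ with $0\le n<2d$. Let $G$ be their combination with independent standard Gaussian coefficients.
\item Draw $\theta$ uniformly from $(1/4,1/2)$. Obtain $W$ from $G$ by replacing the singular values above $\theta$ by $1$ and the others by $0$. Replace $V$ by $V+W$.
\end{enumerate}
Since $G=QGP\in\mathcal A$, the new $V$ is again a partial isometry in $\mathcal A$. The covariance of $G$ is found by composing the maps $\Phi(Z)=\sum_jR_jZR_j^\top$ and $Z\mapsto V^\top ZV$. A round therefore takes polynomial time.

\begin{lemma}\label{lem:progress}
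If $V$ is not orthogonal on some block, then $W$ is nonzero on that block with probability at least $1/12$.
\end{lemma}
\begin{proof}
Restrict everything to the block, and let $r=\tr P\ge1$. Put $Z_0=P$ and $Z_{n+1}=V^\top\Phi(Z_n)V$. The products with index $n$ have total squared Frobenius norm
\[
\tr Q\Phi(Z_n)=\tr Z_n-\tr Z_{n+1}.
\]
In particular, $\tr Z_n$ is nonincreasing. Since $\Phi$ is positive and $\Phi(I)=I$, induction gives $\sum_{k\le n}Z_k\preceq P+V^\top V=I$. So $\tr Z_{2d}\le d/(2d+1)<1/2$, and
\[
\E\norm G_F^2=r-\tr Z_{2d}\ge r/2.
\]
As $G$ is Gaussian, $\E\norm G_F^4\le3(\E\norm G_F^2)^2$. The Paley--Zygmund inequality gives $\norm G_F^2\ge r/4$ with probability at least $1/12$. On that event $\norm G\ge1/2>\theta$, because $G$ has rank at most $r$.
\end{proof}

The expected number of rounds is thus at most $12S(d+1)$. Let $O$ be the final $V$.

Fix an unordered pair of blocks, possibly equal, and restrict everything to their span, which has dimension at most $2d$. Let $X$ and $Y$ be the symmetric matrices that keep only the entries of $K$ and $L$ linking these two blocks. Define $\partial$ using this single pair $(X,Y)$, and put $\gamma^2=\sum_j\norm{\partial R_j}_2^2$.

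\begin{lemma}\label{lem:pair}
$\E\norm{\partial O}_2\le(1537\,d^{5/2})^{2d}\,\gamma$.
\end{lemma}
\begin{proof}
Consider one round, and put $v=\norm{\partial V}_2$. Apply the Leibniz rule to the products with index $n$, and take the $\ell_2$ norm over $j_0,\dots,j_n$. By double stochasticity, each of the $n+1$ factors $R_j$ contributes at most $\gamma$. Each of the $n$ factors $V^\top$ contributes at most $v$, and each of $P,Q$ at most $2v$. The sum is at most $5d(\gamma+v)$. There are $2d$ values of $n$, so
\[
\E\norm{\partial G}_2\le\sqrt{2d}\cdot5d\,(\gamma+v)\le8d^{3/2}(\gamma+v).
\]

Let $H=\left[\begin{smallmatrix}0&G^\top\\G&0\end{smallmatrix}\right]$, $Z=X\oplus Y$ and $s_\theta(\lambda)=\operatorname{sign}(\lambda)\mathbf 1_{|\lambda|>\theta}$. Then $s_\theta(H)=\left[\begin{smallmatrix}0&W^\top\\W&0\end{smallmatrix}\right]$, and
\[
\norm{[H,Z]}_F=\sqrt2\norm{\partial G}_2,\qquad\norm{[s_\theta(H),Z]}_F=\sqrt2\norm{\partial W}_2.
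\]
For all real $\lambda,\lambda'$ we have $\E_\theta|s_\theta(\lambda)-s_\theta(\lambda')|\le4|\lambda-\lambda'|$. Work in an eigenbasis of $H$, whose dimension is at most $4d$. Then
\[
\E_\theta\norm{[s_\theta(H),Z]}_F\le4\sum_{p,q}|\lambda_p-\lambda_q||Z_{pq}|\le16d\,\norm{[H,Z]}_F .
\]
Hence $\E\norm{\partial W}_2\le128\,d^{5/2}(\gamma+v)$.

Call a round \emph{productive} if $W\ne0$ on the two blocks. The law of a round on these blocks depends only on the restriction of $V$ to them. So the next productive round is distributed as a single round conditioned on being productive. By Lemma \ref{lem:progress}, this conditioning multiplies our bound by at most $12$. A productive round therefore multiplies $\gamma+v$ by at most $1537\,d^{5/2}$ in conditional expectation. Initially $v=0$. There are at most $2d$ productive rounds, because each raises the rank of $V$ on the two blocks.
\end{proof}

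\subsection{Putting everything together}

For each pair of blocks, $\norm{\partial O}_2\le\norm X_F+\norm Y_F$. Lemma \ref{lem:pair} then gives
\[
\E\norm{\partial O}_2^2\le\tfrac12C_d\,\gamma\,\big(2\norm X_F^2+2\norm Y_F^2\big)^{1/2}.
\]
The pairs of blocks partition the entries of $K$ and $L$. Summing over pairs and applying Cauchy--Schwarz,
\[
\E\norm{OK-LO}_F^2\le\tfrac12C_d\sqrt{2(\varepsilon+\eta)M}\,\sqrt{2M}=C_d\sqrt{\varepsilon+\eta}\;M .
\]
The theorem follows from \eqref{eq:gram}. \hfill$\square$

\section{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

\subsection{Part 1: The square root}

For a loopless graph with edge weights $w_e>0$ summing to $1$, let $u$ be the least weight left uncut by a bipartition. Under the Unique Games Conjecture there is $c'>0$ such that, for all small $\zeta$, it is NP-hard to distinguish $u\le\zeta$ from $u\ge c'\sqrt\zeta$ \cite{kkmo,moo}.

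Use one coordinate for each half-edge $\alpha$, and give it the weight $w_\alpha$ of its edge. For a vertex $v$, put $z_v=\sum_{\alpha\text{ at }v}\sqrt{w_\alpha}\,e_\alpha$ and $w_v=\norm{z_v}^2$. Define the positive semidefinite matrices
\[
K_\pm=\sum_v\frac{z_vz_v^\top}{\sqrt{w_v}}+\sum_{\text{edges }\{\alpha,\beta\}}\sqrt{w_\alpha}\,(e_\alpha\pm e_\beta)(e_\alpha\pm e_\beta)^\top .
\]
The two sums have squared Frobenius norms $2$ and $4$, and their inner product is nonnegative. So $M=\norm{K_+}_F^2+\norm{K_-}_F^2$ lies in $[12,24]$.

For each $\alpha$, match the centered rank-one Gaussians whose covariance factors are $K_+e_\alpha$ and $K_-e_\alpha$. By \eqref{eq:gram}, $\varepsilon M$ lies between $\Gamma/2$ and $\Gamma$, where $\Gamma$ is the minimum over sign vectors $s$ of
\[
\norm{\diag(s)K_+\diag(s)-K_-}_F^2=8\sum_{\text{edges }\{\alpha,\beta\}}w_\alpha\mathbf 1_{s_\alpha=s_\beta}+8\sum_v\frac{w_v^+w_v^-}{w_v}.
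\]
Here $w_v^\pm$ is the weight of the half-edges at $v$ with sign $\pm$.

Signs that are constant at each vertex give $\Gamma\le8u$. Conversely, $w_v^+w_v^-/w_v\ge\frac12\min(w_v^+,w_v^-)$. Assigning each vertex its weighted majority sign therefore gives $\Gamma\ge4u$. Thus $u/12\le\varepsilon\le2u/3$, which proves (a). The gap is constant and \eqref{eq:bures} is Lipschitz in bounded factors, so the factors may be rounded to rationals of polynomial length.

\subsection{Part 2: Parity constraints}

Consider a list of equations $s_ps_qs_r=b$ over $\{\pm1\}$, each in three distinct variables. For every $\zeta>0$, it is NP-hard to distinguish lists in which a $1-\zeta$ fraction can be satisfied from lists in which at most $1/2+\zeta$ can be \cite{hastad}. Take $\zeta\le1/20$, and use one coordinate for each variable.

For each equation, put three \emph{anchors} in both datasets, each matched to its copy. The anchor for $p$ is $\N(0,e_pe_p^\top)$ in setting (i), and is uniform on $\{\pm e_p\}$ in setting (ii). Given $R\in O(D)$, let $s_p$ be the sign of $R_{pp}$, and put $x_p=\norm{Re_p-s_pe_p}$. The three anchors of an equation cost exactly $x^2:=x_p^2+x_q^2+x_r^2$.

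\emph{Setting (i).} For each equation and each $\sigma=\pm1$, add
\[
\mu_\sigma=\N\big(\sigma e_r,\,(e_p+\sigma e_q)(e_p+\sigma e_q)^\top\big),\qquad
\nu_\sigma=\N\big(\sigma be_r,\,(e_p+\sigma e_q)(e_p+\sigma e_q)^\top\big).
\]
Allow both matchings between these two pairs. If $s$ satisfies the equation, then $\diag(s)\mu_\sigma=\nu_{\sigma s_ps_q}$. Otherwise $\diag(s)\mu_\sigma$ is at distance $2$ from both targets: one has the same covariance and the opposite mean, and the other has the same mean and an orthogonal covariance.

Each equation contributes $18$ to $M$. In the first case of the promise, $R=\diag(s)$ gives $\varepsilon\le8\zeta/18$. For arbitrary $R$, we have $\W_2(R\mu_\sigma,\diag(s)\mu_\sigma)\le\sqrt2\,x$. So every equation violated by the signs of $R$ costs at least
\[
x^2+2(2-\sqrt2\,x)_+^2\ge8/5.
\]
In the second case of the promise, therefore, $\varepsilon\ge(\frac12-\zeta)\cdot\frac85\cdot\frac1{18}\ge\frac1{25}$.

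\emph{Setting (ii).} For each equation, let $\mu$ be uniform on the four points $\sigma_pe_p+\sigma_qe_q+\sigma_re_r$ with signs satisfying $\sigma_p\sigma_q\sigma_r=1$. Match it to $\nu$, defined in the same way with product $b$. Then $\W_2(\diag(s)\mu,\nu)$ is $0$ if $s$ satisfies the equation, and $2$ otherwise.

Each equation contributes $12$ to $M$, so $\varepsilon\le\zeta/3$ in the first case. The three signs are uncorrelated under $\mu$, so $\W_2(R\mu,\diag(s)\mu)\le x$. Every violated equation thus costs at least $x^2+(2-x)_+^2\ge2$. In the second case, $\varepsilon\ge(\frac12-\zeta)/6\ge\frac1{25}$. \hfill$\square$

\end{document}
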